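# The Unseen under Partial Symmetry: Sublinear Estimators for Large Relabeling Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution on $k$ elements can be learned up to an arbitrary relabeling from $O(k/\log k)$ draws, while learning it with its labels takes $\Theta(k)$. We ask what happens when the permitted relabelings form a general permutation group $G$. For every transitive $G$, a sample of size
$$O\!\left(\frac{k}{\epsilon^2\log(2+\epsilon|G|^{1/k})}\right)$$
suffices to learn the distribution up to $G$ within total variation distance $\epsilon$, and hence to estimate all Lipschitz $G$-invariant properties at once. As a function of the order of the group, this is optimal to constant factors. We also determine exactly which sequences of groups, transitive or not, admit sublinear estimators. For all other sequences, a single invariant property already needs a linear sample. The estimator reconstructs nested histograms from signed, unbiased estimates of small sketches, and a counting argument shows that a large group always leaves enough room to average away their variance.

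## 1 Introduction

How much symmetry does it take to estimate the unseen? Valiant and Valiant [16] showed that the histogram of a distribution on $k$ elements can be recovered from $O(k/\log k)$ draws, although such a sample misses almost the entire domain. Their framework applies to properties that are unchanged by *every* permutation of the labels.

Many domains have structure that a relabeling must respect. Here are three examples.

- **Joint distributions.** The domain is $[a]\times[b]$, and the values of each variable may be renamed. Distance to independence is an invariant property.
- **Hierarchies.** Species are divided into genera. One may rename the genera, and rename the species within each genus.
- **Networks.** The domain consists of the pairs of vertices of a graph, and only the vertices may be renamed.

In each case the histogram discards too much, and the object to estimate is the orbit of the distribution under a subgroup $G$ of the symmetric group $S_k$.

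One might expect the possibility of sublinear estimation to depend on the detailed structure of $G$. We show that for transitive groups it depends only on the order. The factor $\log k$ in [16] is an instance of $\frac1k\log|G|$, and every transitive group earns the corresponding saving.

### 1.1 Previous work: symmetric properties, and large permutation groups

For $G=S_k$, the closest results are those of [16] and of Han, Jiao and Weissman [8]. The latter showed that, for $n\gtrsim k/\log k$, the minimax $\ell_1$ error for the sorted distribution is of order $\sqrt{k/(n\log n)}+\tilde\Theta(\min\{\sqrt{k/n},n^{-1/3}\})$. They mention inference up to group transformations as a motivation, but treat only the full symmetric group. Likelihood methods for this problem are analyzed in [1, 9, 11], and Pavlichin, Jiao and Weissman [12] discuss the likelihood principle under more general group actions. Joint histograms of several distributions appear in [16, 14]. We know of no published bounds on the sample complexity of our problem for general $G$.

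Two other literatures use groups differently. In [5, 15] the distribution is itself invariant, and in orbit recovery [4] each observation is transformed by a fresh group element. Here the distribution is arbitrary and the labels are observed. Only the loss is invariant.

On the algebraic side, Babai and Pyber [3] showed that a group with few orbits on subsets has large alternating composition factors. Duyan, Halasi and Maróti [7] showed that $\Theta(|G|^{1/k})$ colors are needed to break all symmetries of a transitive group. Our group-theoretic lemmas are in the same spirit.

We borrow several techniques. Moving probabilities to a grid by "bumps" that have unbiased estimators is the idea of [16]. Using half the sample to locate each probability roughly follows [8, 17], and Fourier approximation in functional estimation goes back to [10]. The lower bounds use nearly identical Poisson mixtures, as in [17], and Wyner's random covering argument [18].

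### 1.2 Definitions and examples

Throughout, $k\ge2$, logarithms are natural, and implied constants are absolute. A group $G\le S_k$ acts on vectors by permuting coordinates.

**Definition 1.** Let $d_G(p,p')=\min_{g\in G}D_{tv}(gp,p')$. We write $n_G(\epsilon)$ for the least sample size from which some estimator, for every distribution $p$ on $[k]$, returns $\hat p$ with $d_G(p,\hat p)\le\epsilon$ with probability at least $2/3$.

**Definition 2.** A *$G$-property* is a function $\pi$ with $|\pi(p)-\pi(p')|\le d_G(p,p')$. Equivalently, it is $G$-invariant and 1-Lipschitz in total variation. We write $n^{\rm prop}_G(\epsilon)$ for the sample size needed to estimate the hardest $G$-property to within $\epsilon$ with probability $2/3$.

Clearly $n_G^{\rm prop}\le n_G$, and the empirical distribution gives $n_G(\epsilon)=O(k/\epsilon^2)$. The property $\max_ip_i$ shows that $n_G^{\rm prop}(\epsilon)=\Omega(1/\epsilon^2)$ for small $\epsilon$.

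An intransitive group may be large on one part of the domain and small on another. The next definition isolates the second part. Let $G_{(S)}$ be the subgroup fixing every point of $S$.

**Definition 3.** For $q\ge1$, the *$q$-core* of $G$ is the largest set $S\subseteq[k]$ maximizing $q^{|S|}|G_{(S)}|$. Its size is denoted $r_G(q)$.

Since $|G_{(S)}||G_{(S')}|\le|G_{(S\cap S')}||G_{(S\cup S')}|$, a union of maximizers is a maximizer. The core is therefore unique and $G$-invariant. Multiplying the optimality inequalities for two values of $q$ shows that $r_G$ is nondecreasing.

**Example 4.** If $G$ is transitive, its only invariant sets are $\emptyset$ and $[k]$. So $r_G(q)=0$ for $q<|G|^{1/k}$, and $r_G(q)=k$ otherwise.

### 1.3 Statement of Main Theorems

**Theorem 1.** *For every transitive $G\le S_k$ and every $\epsilon\in(0,1)$,*
$$n_G(\epsilon)=O\!\left(\frac{k}{\epsilon^2\log(2+\epsilon|G|^{1/k})}\right).$$

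This bound is attained at every scale of $|G|^{1/k}$. The group $S_m\wr C_u$ permutes each of $u$ blocks of size $m$ freely and rotates the blocks. It is transitive on $k=mu$ points, with $|G|^{1/k}=\Theta(m)$.

**Theorem 2.** *There is a constant $c>0$ such that for all $m\ge2$, $u\ge1$ and $\epsilon\le c$, the group $G=S_m\wr C_u$ satisfies*
$$n_G(\epsilon)\ge\frac{ck}{\epsilon^2\log(2+\epsilon m)}.$$

Our general result covers all groups, and includes a converse for each one.

**Theorem 3.** *There are constants $c,C>0$ such that for every $G\le S_k$, $\epsilon\in(0,1)$ and $M\ge2$,*
$$n_G(\epsilon)\le\frac{C}{\epsilon^2}\left(r_G(M/\epsilon)+\frac{k}{\log M}\right).$$
*If $\epsilon\le c$, then also*
$$n_G^{\rm prop}(\epsilon)\ge\frac{c}{\epsilon^2}\,r_G(c/\epsilon).$$

Theorem 1 follows by taking $M=\epsilon|G|^{1/k}/2$ when this is at least 2, and using the empirical distribution otherwise. The two halves of Theorem 3 also give an exact criterion.

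**Corollary 5.** *For any sequence of groups $G_k\le S_k$, the following are equivalent:*

1. *$n_{G_k}(\epsilon)=o(k)$ for every fixed $\epsilon$;*
2. *$n^{\rm prop}_{G_k}(\epsilon)=o(k)$ for every fixed $\epsilon$;*
3. *$r_{G_k}(q)=o(k)$ for every fixed $q$.*

*For transitive groups, they hold exactly when $|G_k|^{1/k}\to\infty$.*

This settles the three opening examples. For joint distributions with $a\ge b$, we have $|G|^{1/k}=\Theta(a^{1/b})$, so sublinear samples suffice exactly when $b=o(\log a)$. For $m$ genera of $t$ species each, $|G|^{1/k}=\Theta(tm^{1/t})$, so they always suffice. For networks, $|G|^{1/k}$ is bounded, so they do not.

We do not claim that Theorem 1 is tight for each individual group when $\epsilon|G|^{1/k}$ is large, and we do not address running time.

### 1.4 Outline

Section 2 describes the estimator. Section 3 states the lemmas behind the upper bound of Theorem 3 and deduces that bound from them. Section 4 proves the lemmas, and Section 5 proves both lower bounds.

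## 2 Estimating the unseen up to a group

Put $t_i=\sqrt{np_i}$. A count drawn from $Poi(t_i^2)$ determines $t_i$ to within $O(1)$. We aim for accuracy $O(1/\sigma)$ up to relabeling, which is what a sample $\sigma^2$ times larger would provide.

Think of the position of $t_i$ on a grid of spacing $1/\sigma$ as a hidden color. Bumps let us "read" a color without bias, using signed weights of size $e^{O(\sigma^2)}$. If $G$ freely permutes $m$ rows of $D$ points each, averaging over the rows pays for reading a whole row when $\log m\gg\sigma^2D$.

Large groups need not have such rows. In the iterated wreath product of $S_{m_1},\dots,S_{m_\ell}$ with $m_j=2^{m_1\cdots m_{j-1}}$, every level has $\log m=\Theta(D)$, although $\frac1k\log|G|=\Theta(\ell)$. The remedy is to use the symmetry *inside* a row to describe it from a few of its colors.

**Definition 6.** *Tree groups* are the permutation groups built from the trivial group on one point by two operations:

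- the direct product, acting on a disjoint union;
- the wreath product $T\wr A_m$ with $m\ge5$, acting on $m$ copies of the domain of $T$, which we call *rows*.

The construction forms a rooted tree whose leaves are the points. A node $v$ has $D_v$ points and a group $T_v$, which is a subgroup of the whole group moving only those points. The rows containing a given point have sizes at least $1,5,25,\dots$. Spreading each row's contribution evenly over its points gives, for a tree on at most $k$ points,
$$\#\{\text{rows}\}\le \tfrac54k,\qquad \sum_{\text{rows }w}(5+2\log D_w)\le 8k.\tag{1}$$

Fix an integer $\sigma\ge2$. Put $B=55^{\sigma^2}$, and take the colors to be $\mathcal Z=\{-\sigma^2,\dots,\sigma^2\}$. The *type* of a coloring of $v$ is its $T_v$-orbit, and $\tau_v$ is the number of types.

At a wreath node, the *histogram* of a coloring counts its rows of each type. For a real vector $\hat\nu$ indexed by row types, let $\mathrm{round}(\hat\nu)$ be a coloring whose histogram is nearest to $\hat\nu$ in $\ell_1$.

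**Definition 7.** The *sketch* $s_v$ is a random map from colorings of $v$ to colorings of $v$.

- At a leaf, it is the identity.
- At a product node, it sketches the factors independently.
- At a wreath node with $m$ rows of shape $w$, put $m'=\tau_wB^2D_w^2$. If $m\le m'$, it sketches all rows independently. Otherwise it independently sketches $m'$ rows chosen uniformly without replacement, multiplies their histogram by $m/m'$, and rounds.

Once its randomness is fixed, $s_v$ depends on at most $Q_v$ coordinates. Here $Q=1$ at leaves, $Q$ adds over products, and $Q_v=\min(m,m')Q_w$ at wreath nodes.

**Definition 8.** A wreath node with $m$ rows of shape $w$ is *wide* if $m\ge\tau_wB^{2Q_w+2}D_w^2$.

### 2.1 The algorithm

The algorithm uses weights $a_{y,z}$ supplied by Lemma 11 below.

**Algorithm 1. ESTIMATE ORBIT**

*Input:* $G$, a set $R\subseteq[k]$, the integer $\sigma$, and independent counts $X_i,X_i'\sim Poi(np_i)$.

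1. Set $Y_i=\lfloor\sqrt{X_i}\rfloor$. Let $H$ be the stabilizer of $Y$ in $G_{(R)}$, acting on $[k]\setminus R$. Choose a tree subgroup $T\le H$ of least index.
2. For each maximal wide node, draw independent sketches $s_w$ of its rows. Let $I_w$ be the coordinates on which $s_w$ depends, and compute
$$\hat\nu=\sum_{\text{rows }w}\ \sum_{z\in\mathcal Z^{I_w}}\Big(\prod_{i\in I_w}a_{Y_i,z_i}(X_i')\Big)\,\mathbf e_{\mathrm{type}(s_w(z))},$$
where $\mathbf e$ denotes a unit vector. On this node, set $\hat Z=\mathrm{round}(\hat\nu)$ and $\hat t_i=Y_i+\hat Z_i/\sigma$.
3. At all other points, including those of $R$, set $\hat t_i=\sqrt{X_i'}$.
4. Return the distribution proportional to $(\hat t_i^{\,2})$, or any distribution if $\hat t=0$.

## 3 Overview of Proof of the Upper Bound

The proof has three parts, stated here and proved in Section 4.

### 3.1 Tree subgroups and orbits of colorings

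**Lemma 9.** *Every permutation group on $k$ points contains a tree group of index at most $e^{12k}$.*

Let $\mathrm{orb}_G(q)$ be the number of orbits of $G$ on colorings with $q$ colors, and put
$$\mu_G(q)=\max_S\frac{q^{|S|}}{|G:G_{(S)}|}.$$

**Lemma 10.** *For every permutation group $G$ on $k$ points and every integer $q\ge1$, we have $\mathrm{orb}_G(q)\le e^{15k}\mu_G(q)$.*

### 3.2 Reading the hidden colors

**Lemma 11.** *For integers $y\ge0$ and reals $t\ge0$, there are probability distributions $\kappa_{y,t}$ on $\mathcal Z$, and functions $a_{y,z}$ not depending on $t$, such that for $X\sim Poi(t^2)$:*

1. *$\mathrm E\,a_{y,z}(X)=\kappa_{y,t}(z)$ for all $z\in\mathcal Z$;*
2. *$\sum_z|a_{y,z}(x)|\le B$ for every count $x$;*
3. *if $Y=\lfloor\sqrt X\rfloor$ and $Z\sim\kappa_{Y,t}$, then $\mathrm E(Y+Z/\sigma-t)^2=O(\sigma^{-2})$.*

For the analysis only, draw hidden colors $Z_i\sim\kappa_{Y_i,t_i}$, independently given $X$, and independently of $X'$ and the sketches. Let $\mathrm{dist}_v(z,z')$ be the least Hamming distance between $z$ and a $T_v$-image of $z'$. Let $\rho_v$ count the rows of all wreath nodes at or below $v$.

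**Lemma 12.** *At each maximal wide node $v$, we have $\mathrm E[\mathrm{dist}_v(Z,\hat Z)\mid X]\le2\rho_v/B$.*

### 3.3 Few orbits force wide nodes

The next lemma is the central step. It turns a count of orbits into a guarantee that the averaging succeeds almost everywhere, with no loss depending on the depth of the tree.

**Lemma 13.** *In a tree group $T$ on at most $k$ points, the number of points lying in no wide node is at most*
$$\frac{\log\mathrm{orb}_T(B^{11})+8k}{2\log B}.$$

### 3.4 Putting the pieces together

*Proof of the upper bound in Theorem 3.* Let $R$ be the $(M/\epsilon)$-core. Put $\sigma=\lfloor\sqrt{(\log M)/45}\rfloor$, so that $B^{11}\le M$. For a large constant $C_0$, put
$$n=C_0\,(|R|+k/\sigma^2)/\epsilon^2.$$
If $\sigma<2$ or $n>k/\epsilon^2$, the empirical distribution proves the bound. Otherwise run Algorithm 1. With probability at least $0.98$, each Poisson sample has size at most $100n$, so $O(n)$ draws suffice.

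*Counting orbits.* We use two elementary facts. Passing to a subgroup multiplies $\mathrm{orb}$ by at most the index. Also, if $F'$ is the stabilizer in a group $F$ of a $q_0$-coloring $y$, then $\mathrm{orb}_{F'}(q)\le\mathrm{orb}_F(q_0q)$, since $z\mapsto(y,z)$ is injective on orbits.

Take $q_0=\lfloor1/\epsilon\rfloor$. By the definition of the core, $G_{(R)}$ acting on $[k]\setminus R$ has $\mu(q)=1$ for all $q\le M/\epsilon$. Lemma 10 therefore gives $\mathrm{orb}_{G_{(R)}}(q_0B^{11})\le e^{15k}$.

Let $\mathcal E$ be the event $\sum X_i\le100n$. On $\mathcal E$, Cauchy–Schwarz gives
$$\sum_i\lfloor Y_i/q_0\rfloor\le2\epsilon\sqrt{100nk}\le20k.$$
There are at most $\binom{21k}{k}\le e^{5k}$ such integer vectors, so the stabilizer of $\lfloor Y/q_0\rfloor$ has index at most $e^{5k}$. Stabilizing $Y\bmod q_0$ as well gives $H$. The two facts and Lemma 9 now yield $\mathrm{orb}_T(B^{11})\le e^{32k}$. By Lemma 13, at most $5k/\sigma^2$ points outside $R$ lie in no wide node.

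*Bounding the error.* Choose a best matching permutation in each maximal wide node. Their product $g\in T\le G$ preserves $Y$ and fixes every point treated in Step 3. There are three contributions to the expected squared error.

- The points in Step 3 are determined by $X$. Each contributes $\mathrm E(\sqrt{X'_i}-t_i)^2\le1$.
- Replacing $t_i$ by $Y_i+Z_i/\sigma$ contributes $O(k/\sigma^2)$, by Lemma 11.
- By Lemma 12 and (1), $g\hat Z$ differs from $Z$ at $O(k/B)$ points in expectation. Each contributes at most $4\sigma^2$, and $B\ge\sigma^4$.

Hence
$$\mathrm E\big[\mathbf 1_{\mathcal E}\|g\hat t-t\|_2^2\big]=O(|R|+k/\sigma^2).$$
For large $C_0$, Markov's inequality shows that, with probability at least $2/3$, both samples fit the budget and $\|g\hat t-t\|_2\le\epsilon\sqrt n/3$. Since $\|t\|_2=\sqrt n$, Cauchy–Schwarz then gives $\sum_i|(g\hat t)_i^2/n-p_i|\le\epsilon$. Normalizing at most doubles this $\ell_1$ error, so $d_G(p,\hat p)\le\epsilon$. ∎

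## 4 Proofs of the Lemmas

### 4.1 Tree subgroups and orbits of colorings

We use three published theorems.

- **Praeger–Saxl** [13]. A primitive group of degree $m$ that does not contain $A_m$ has order less than $4^m$.
- **Subgroups of small index** [6, Theorem 5.2A]. For $m>20$, a proper subgroup of $A_m$ of index less than $\binom m2$ is the stabilizer of a point.
- **Babai's Unaffected Stabilizer Theorem** [2, Theorem 1.3.1]. Let $G$ be a permutation group whose largest orbit has size $n_0$. Let $\varphi:G\to S_m$ be a homomorphism with $\varphi(G)\supseteq A_m$, and let $U=\{i:\varphi(G_i)\supseteq A_m\}$, where $G_i$ is the stabilizer of $i$. If $m>\max\{8,2+\log_2n_0\}$, then $\varphi(G_{(U)})\supseteq A_m$.

*Proof of Lemma 9.* Define
$$\Psi(G)=12\sum_i\big(1-|\text{orbit of }i|^{-1/2}\big).$$
We find a tree subgroup of index at most $e^{\Psi(G)}$, by induction on $|G|$. The trivial group is a tree group. Note that cutting an orbit of size $md$, with $m\ge2$, into pieces of size at most $d$ lowers $\Psi$ by at least $12m\sqrt d(1-m^{-1/2})\ge3m\sqrt d$.

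*Step 1: finding rows.* Partition a largest orbit into $m\ge2$ blocks of size $d$ on which the action $\varphi$ is primitive. Let $N=\ker\varphi$. If $|\varphi(G)|\le e^{3m\sqrt d}$, induction applied to $N$ finishes the proof. Otherwise Praeger–Saxl gives $\varphi(G)\supseteq A_m$, and $m>e^{3\sqrt d}>20d$.

For each point $i$, the group $\varphi(G_i)\cap A_m$ has index at most $md<\binom m2$ in $A_m$. So either $i\in U$, or this group is the stabilizer of a unique $j\in[m]$, in which case we put $i$ in row $j$. The group $G$ permutes the rows according to $\varphi$.

Suppose that the orbits outside $U$ meet each row in $d_1,d_2,\dots$ points, so that a row has size $D=\sum d_a$. Cutting these orbits along the rows lowers the potential to a value $\Psi'$ with
$$\Psi(N)\le\Psi'\le\Psi(G)-3m\sum_a\sqrt{d_a}\le\Psi(G)-3m\sqrt D.$$
If $m!\le e^{3m\sqrt D}$, we again apply induction to $N$. So assume $m>20D$.

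*Step 2: permuting rows rigidly.* We will identify the rows with one another so that $G$ contains every *rigid* even permutation of them, meaning one that respects the identifications and fixes $U$ pointwise. The argument adapts the classical commutator construction of 3-cycles.

Choose a prime $\ell$ with $2D<\ell\le4D$. By Babai's theorem, every $\ell$-cycle in $A_m$ has a lift in $G_{(U)}$. Taking a suitable power, we may assume that the lift has $\ell$-power order. Since $D<\ell$, an element of $\ell$-power order fixes pointwise every row that it preserves. So the lift has order $\ell$ and moves only the $\ell$ rows of its cycle.

Take two such lifts whose cycles share exactly one row. Identifying their other rows with that row by powers of the lifts makes both rigid. Their commutator $\theta$ therefore has order 3, cyclically permutes three rows, and fixes all other points. Number these rows so that $\theta$ induces $(1\,2\,3)$, and put $\theta_3=\theta$.

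For $j\ge4$, conjugate $\theta$ by the lift of an $\ell$-cycle that avoids $1,2$ and sends $3$ to $j$. The result $\theta_j$ has order 3, moves only rows $1,2,j$, and agrees with $\theta$ on row 1. Now identify row 1 with row 2 by $\theta$, and with row $j\ge3$ by $\theta_j^2$. Each $\theta_j$ becomes the rigid cycle $(1\,2\,j)$, and these generate $A_m$.

*Step 3: acting within one row.* Let $N^0\le N$ be the subgroup fixing rows 2 and 3 pointwise, so that $|N:N^0|\le D!^2$. Let $P$ be its restriction to row 1. Conjugation by rigid 3-cycles shows that its restriction to each row $j\ge4$ is also $P$. Let $G'$ be the pointwise stabilizer of all the rows, acting on $U$. Then
$$|G|\le m!\,D!^2\,|P|^m\,|G'|.$$

If $g\in N^0$ acts as $\alpha$ on row 1, then $g\theta g^{-1}\theta^{-1}$ acts as $(\alpha,\alpha^{-1},1)$ on rows $1,2,3$ and trivially elsewhere. Using $\theta^{-1}$ instead gives $(\beta,1,\beta^{-1})$ for any $\beta\in P$. Taking commutators of these elements shows that $G$ contains $[P,P]$ acting on row 1 alone.

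By induction, choose tree subgroups $T_1\le P$ and $T'\le G'$, omitting $T'$ if $U$ is empty. Tree groups are generated by copies of nonabelian simple groups, so $T_1\le[P,P]$. Hence $G$ contains $(T_1\wr A_m)\times T'$, with index at most
$$2D!^2\,e^{m\Psi(P)+\Psi(G')}\le2D!^2\,e^{\Psi'}\le e^{\Psi(G)}.$$
The last step uses $\log(2D!^2)\le3D^{3/2}\le3m\sqrt D$. ∎

*Proof of Lemma 10.* Consider a wreath node $v$ whose $m$ rows each have $x$ orbits of $q$-colorings. Then $\mathrm{orb}_{T_v}(q)$ lies between $\binom{x+m-1}{m}$ and twice that number. It follows that
$$\max\{1,(x/m)^m\}\le\mathrm{orb}_{T_v}(q)\le e^{2m}\max\{1,(x/m)^m\}.\tag{2}$$
Taking $S$ empty, or repeating an optimal set in each row, gives $\mu_{T_v}\ge\max\{1,(\mu_{T_w}/m)^m\}$. Both $\mathrm{orb}$ and $\mu$ equal $q$ at leaves and multiply over products. By induction and (1), $\mathrm{orb}_T\le e^{3k}\mu_T$ for every tree group $T$.

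For the subgroup $T\le G$ of Lemma 9, we have $\mathrm{orb}_G\le\mathrm{orb}_T$. Also $|G:G_{(S)}|\le|G:T|\,|T:T_{(S)}|$, so $\mu_T\le e^{12k}\mu_G$. ∎

### 4.2 Reading the hidden colors

Our bumps are translates of the Jackson kernel
$$K(x)=\frac38\left(\frac{\sin(\pi x/4)}{\pi x/4}\right)^4=\frac38\,\mathrm E\cos(x\omega),$$
where $\omega$ is the sum of four independent uniform variables on $[-\pi/4,\pi/4]$. The kernel has integral 1 and Fourier support in $[-\pi,\pi]$. Poisson summation gives $\sum_{j\in\mathbb Z}K(x-j)=1$, and quartic decay gives $\sum_j(x-j)^2K(x-j)=O(1)$.

*Proof of Lemma 11.* For a count $x$, define
$$f_x(\xi)=\sum_{j\ge0}\frac{(-\xi^2)^j}{(2j)!}\,x(x-1)\cdots(x-j+1).$$
The factorial moments of the Poisson distribution give $\mathrm Ef_X(\xi)=\cos(\xi t)$.

We claim that $|f_x(\xi)|\le e^{\xi^2/4}$. This is clear for $x=0$. For $x\ge1$, comparing coefficients gives $f_x''=\frac\xi2f_x'-xf_x$. So $V=f_x^2+(f_x')^2/x$ satisfies $V(0)=1$ and $V'=\xi(f_x')^2/x\le\xi V$ for $\xi\ge0$. Thus $V\le e^{\xi^2/2}$, and the claim follows because $f_x$ is even.

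Let $J$ take the value $j\in\mathbb Z$ with probability $K(\sigma t-j)$, independently of $X$. For $j\ge1$,
$$\Pr[|J|=j]=\tfrac34\,\mathrm E_\omega[\cos(j\omega)\cos(\sigma\omega t)].$$
For $j=0$ the same formula holds with $\frac38$ in place of $\frac34$. Replacing $\cos(\sigma\omega t)$ by $f_X(\sigma\omega)$ gives an unbiased estimator of this probability, bounded by $e^{\pi^2\sigma^2/4}$.

Let $\kappa_{y,t}$ be the law of the variable that equals $|J|-\sigma y$ if this lies in $\mathcal Z$, and 0 otherwise. For $z\ne0$, let $a_{y,z}$ be the estimator of $\Pr[|J|=\sigma y+z]$, taken to be zero if $\sigma y+z<0$. Put $a_{y,0}=1-\sum_{z\ne0}a_{y,z}$. Part 1 follows. Part 2 holds because $1+4\sigma^2e^{\pi^2\sigma^2/4}\le B$.

For part 3, we have $|\sqrt X-t|\le\min\{|X-t^2|/t,\ |X-t^2|^{1/2}\}$. This gives $\mathrm E(\sqrt X-t)^2\le1$ and $\mathrm E(Y-t)^4=O(1)$. The value $Y+Z/\sigma$ equals $|J|/\sigma$ unless $\big||J|/\sigma-Y\big|>\sigma$, in which case it equals $Y$. Therefore
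$$\mathrm E(Y+Z/\sigma-t)^2\le\mathrm E(J/\sigma-t)^2+\sigma^{-2}\,\mathrm E\big[(Y-t)^2(|J|/\sigma-Y)^2\big]=O(\sigma^{-2}).\qquad∎$$

*Proof of Lemma 12.* Consider first any wreath node with $m>\tau_w$, and a coloring $z$ with histogram $\nu$. We claim that
$$\mathrm{dist}_v(z,\mathrm{round}(\hat\nu))\le D_w\|\hat\nu-\nu\|_1.\tag{3}$$
The rounded histogram is within $2\|\hat\nu-\nu\|_1$ of $\nu$, so some permutation matches the types of all but $\|\hat\nu-\nu\|_1$ rows. Two rows of $z$ share a type, so this permutation can be chosen even. Acting within the matched rows proves (3).

Next, for every node $v$ and every fixed coloring $z$,
$$\mathrm E\,\mathrm{dist}_v(z,s_v(z))\le\rho_v/B.\tag{4}$$
This follows by induction, where only a node that subsamples needs an argument. Imagine sketching all of its rows, at expected cost at most $m\rho_w/B$, and then sampling $m'$ of the results. The scaled histogram has expected $\ell_1$ error at most $m\sqrt{\tau_w/m'}=m/(BD_w)$. By (3), sampling adds at most $m/B$, which proves (4).

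Now let $v$ be a maximal wide node, and condition on $X$ and on the randomness of the sketches. Let $\nu=\sum_w\mathbf e_{\mathrm{type}(s_w(Z))}$. By Lemma 11 and independence across points, $\hat\nu-\nu$ is a sum of $m$ independent mean-zero vectors, each of norm at most $2B^{Q_w}$. Hence
$$\mathrm E\|\hat\nu-\nu\|_1\le2B^{Q_w}\sqrt{m\tau_w}\le\frac{2m}{BD_w}.$$
By (3), and by (4) applied to the rows, the total expected distance is at most $2m/B+m\rho_w/B\le2\rho_v/B$. ∎

### 4.3 Few orbits force wide nodes

Roughly, the rows of a node that is not wide are used up in one of two ways. They either reduce the number of types, or they shorten the sketch. We track both effects in one potential.

*Proof of Lemma 13.* Put $b=2\log B$. Let $W_v$ count the points of $v$ lying in no wide node at or below $v$, and define
$$\Phi_v=\log\tau_v+2bQ_v+bW_v+2b.$$
We prove by induction that
$$\Phi_v\le\log\mathrm{orb}_{T_v}(B^{11})+\sum_{\text{rows }w\text{ below }v}(5+2\log D_w).\tag{5}$$
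At the root, (5) and (1) give the lemma.

At a leaf, $\Phi_v=\log|\mathcal Z|+10\log B\le11\log B$. At a product node, $\Phi$ is subadditive and the right side of (5) is additive. At a wreath node, by the lower bound in (2), it suffices to show that
$$\Phi_v/m\le(\Phi_w-\log m)_++5+2\log D_w.\tag{6}$$

Write $x=\log(m/\tau_w)$ and $y=b+2\log D_w$. Then
$$\frac{\log\tau_v}{m}\le2+(-x)_+,\qquad \frac{Q_v}{m}=Q_w\min\{1,e^{y-x}\},$$
and $v$ is wide exactly when $x\ge y+bQ_w$.

If $v$ is wide, then $W_v=0$ and $m\ge e^b$. So
$$\Phi_v/m\le2+2bQ_we^{-bQ_w}+2be^{-b}<5.$$

If $v$ is not wide, then $W_v=mW_w$. Using $2b/m\le b$, we get
$$\Phi_v/m-(\Phi_w-\log m)\le2+x_+-b-2bQ_w\big(1-\min\{1,e^{y-x}\}\big).$$
For $x\le y+1$, the right side is at most $3+2\log D_w$. For $y+1<x<y+bQ_w$, the last term subtracts at least $bQ_w$, and the right side is at most $2+2\log D_w$. This proves (6). ∎

## 5 Lower bounds

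Both proofs use independent Poisson counts. Given their total, these are the counts of an ordinary sample from the normalized intensity vector. An estimator can therefore be run on them whenever the total is large enough.

### 5.1 The core supports a hard property

*Proof of the lower bound in Theorem 3.* Put $A=\lceil28e^{20}\rceil$, assume $A\epsilon\le0.1$, and let $q=\lfloor1/(8A\epsilon)\rfloor$. Let $R$ be the $q$-core and $r=|R|$. For small $c$ we have $r\ge r_G(c/\epsilon)$. We may assume that $r$ exceeds a large constant, since otherwise the bound $\Omega(1/\epsilon^2)$ suffices.

Let $H$ be the group induced on $R$. For $S\subseteq R$ we have $|G_{(S)}|=|H_{(S)}||G_{(R)}|$, so the definition of the core gives $\mu_H(q)=q^r/|H|$. Let $\mathrm{cyc}(h)$ count the cycles of $h$, including fixed points. Burnside's lemma and Lemma 10 give
$$\sum_{h\in H}q^{\mathrm{cyc}(h)-r}\le e^{15r}.\tag{7}$$

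*A cube on which the group does little.* Choose $a$ uniformly in $[1,2]^R$. Given $a$, choose $x,x'$ independently and uniformly in the cube $a+[0,A\epsilon]^R$. Write $p_x=x/\|x\|_1$.

Suppose $d_G(p_x,p_{x'})\le3\epsilon$. The ratio $\|x'\|_1/\|x\|_1$ is within $A\epsilon$ of 1. Round it to the nearest $s\in1+\epsilon\{-A,\dots,A\}$. Since both norms are at most $2.1r$, some $h\in H$ satisfies
$$\|s\,hx-x'\|_1\le14\epsilon r,\qquad\text{and consequently}\qquad\|ha-a\|_1\le4A\epsilon r.$$

Fix $h$ and $s$. Given $a$ and $x$, the volume formula for an $\ell_1$ ball bounds the probability of the first event by $(28e/A)^r$. For the second event, take consecutive differences of $a$ along each cycle of $h$, omitting one per cycle. These $j=r-\mathrm{cyc}(h)$ differences have joint density at most 1. So the second event has probability at most $(8A\epsilon r)^j/j!\le e^rq^{-j}$.

Summing over $h$ and $s$ and using (7), we can fix $a$ so that
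$$\Pr_{x,x'}[d_G(p_x,p_{x'})\le3\epsilon]\le(2A+1)e^{-3r}.\tag{8}$$

*The property.* Let $\lambda=(A\epsilon)^{-2}$, and let $P_x$ be the law of independent $Poi(\lambda x_i)$ counts. For every $x$ in the cube,
$$\mathrm E_{P_a}(dP_x/dP_a)^2=\exp\Big(\lambda\sum_i(x_i-a_i)^2/a_i\Big)\le e^r.$$
Choose $\lceil e^{2r}\rceil$ independent uniform points $x^{(j)}$ of the cube, and define the $G$-property
$$\pi(p)=\min_jd_G(p,p_{x^{(j)}}).$$

By the second moment bound, the average of the laws $P_{x^{(j)}}$ has expected total variation distance at most $e^{-r/2}$ from the mixture over the whole cube. By (8), the expected fraction of the cube on which $\pi(p_x)\le3\epsilon$ is $O(e^{-r})$. Fix the points so that both quantities are below $0.01$.

Under either mixture, the total count is at least $\lambda r/2$ with probability $0.99$. Suppose $\pi$ could be estimated from $\lambda r/2$ draws. The estimate would be at most $\epsilon$ with probability at least $0.66$ under the first mixture, where $\pi=0$, and with probability at most $0.36$ under the second. This contradicts their closeness. Hence $n^{\rm prop}_G(\epsilon)>r/(2A^2\epsilon^2)$. ∎

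### 5.2 The logarithm cannot be improved

We hide bits in the parities of grid positions.

**Lemma 14.** *For each integer $L\ge1$ there are random integers $V_0,V_1\in[-L,L]$, respectively even and odd, with $\mathrm EV_\beta^2=O(1)$ and the following property. For every real $\Delta$, the two mixtures $Poi((\Delta+V_\beta)^2/L)$, $\beta\in\{0,1\}$, have total variation distance $O(\sqrt Le^{-L/5})$.*

*Proof.* Give each integer $v\in[-L,L]$ the weight $K(v/2)e^{-v^2/L}$, and normalize separately on the even and odd integers. Both normalizers are $\Omega(1)$, so quartic decay bounds the second moments.

For any function $\phi$ with $|\phi|\le1$, the function $f(t)=\mathrm E\,\phi(Poi(t^2))$ is entire, with $|f(z)|\le e^{|z|^2-\Re z^2}=e^{2(\Im z)^2}$. Hence $F(z)=K(z/2)e^{-z^2/L}f((\Delta+z)/\sqrt L)$ satisfies
$$|F(x+iy)|\le\exp\big(-x^2/L+\pi|y|/2+3y^2/L\big).$$
Shifting the Fourier integral to $|y|=L/4$ gives
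$$|\hat F(\xi)|\le\sqrt{\pi L}\,\exp\big(-|\xi|L/4+\pi L/8+3L/16\big).$$
By Poisson summation,
$$\sum_{v\in\mathbb Z}(-1)^vF(v)=\sum_{j\text{ odd}}\hat F(\pi j)=O(\sqrt Le^{-L/5}).$$
The terms with $|v|>L$ contribute $O(e^{-L})$. Taking $\phi=1$ shows that the two normalizers agree to the same accuracy, and the lemma follows. ∎

*Proof of Theorem 2.* We choose constants in this order: $\gamma$ small, $c_0$ small, $C_1$ large, and $c$ small. Put
$$\Delta=\lfloor c_0/\epsilon\rfloor,\qquad L=\lceil C_1\log(2+\epsilon m)\rceil,\qquad J=\min\{m,\lceil\Delta/L\rceil\}.$$
As before, we may assume that $k$ exceeds a large constant.

*The prior.* Divide each of the $u$ blocks into $J$ segments of sizes $\lfloor m/J\rfloor$ or $\lceil m/J\rceil$, in the same way in each block. Give each segment an independent uniform bit $\beta$. Each point in the $j$th segment of a block independently receives an index
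$$I=\Delta+(2L+1)(j-1)+V_\beta$$
and the Poisson intensity $I^2/L$. If $J>1$ then $\Delta>L$, so the segments occupy disjoint, increasing ranges of intensities.

*The bits cannot be recovered.* A segment has at most $1+2\epsilon mL/c_0$ points. By Lemma 14 and the choice of $C_1$, the two possible laws of its counts are within total variation distance $0.01$. So any $s$ specified bits can all be guessed correctly with probability at most $0.505^s$. For small $\gamma$, the probability of guessing all but a fraction $\gamma$ of the bits, up to a rotation of the blocks, is therefore at most
$$u\binom{uJ}{\lfloor\gamma uJ\rfloor}0.505^{(1-\gamma)uJ}\le u\,(0.52)^{uJ}<0.55.\tag{9}$$

*An estimator would recover them.* Let $x$ be the intensity vector, $S$ its sum, and $N$ the total count. Call a point *low* if $|I|<\Delta/2$. Each index is $V_\beta$ plus a number in $[\Delta,4\Delta]$. So with probability at least $0.95$, there are $O(k/\Delta^2)$ low points, and
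$$\frac{k\Delta^2}{8L}\le S=O\Big(\frac{k\Delta^2}{L}\Big),\qquad|N-S|\le20\sqrt S\le S/2.$$

Suppose $n_G(\epsilon)\le k\Delta^2/(16L)$. Then, with probability greater than $0.6$, these bounds hold and the estimator returns $\hat p$ with
$$\min_{g\in G}\|N\hat p-gx\|_1\le2\epsilon S+20\sqrt S.$$

Sort each block of $N\hat p$ and round each entry to the nearest value $i^2/L$ with $i$ an integer. Guess each bit by the majority parity in the corresponding segment, allowing for its known offset. Sorting corresponding blocks does not increase their $\ell_1$ distance. Misrounding a point that is not low requires an error of at least $\Delta/(4L)$. So, after the appropriate rotation, the number of misrounded points is
$$O\big(k/\Delta^2+\epsilon\Delta k+\sqrt{kL}\big)\le\gamma k/4.$$
Every wrong bit accounts for at least $m/(4J)$ misrounded points. Thus at most $\gamma uJ$ bits are wrong, contradicting (9). We conclude that $n_G(\epsilon)>k\Delta^2/(16L)$, which is the claimed bound. ∎
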